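# ON THE CONTAINMENTS AMONG THREE CONES OF NONNEGATIVE SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He, Li, and Zhang proved that co-quadratic nonnegative tensors are M-quasiconvex, and hence co-quadratic M-quasiconvex. They conjectured that both containments are proper in every order $2m\ge6$ and dimension $n\ge2$. We prove this for the first containment. We prove it for the second when $n\ge3$, and when $n=2$ and $m$ is sufficiently large. For binary sextics, however, the second containment is an equality, so the conjecture is false as stated. Finitely many binary orders remain undecided. We also show that, for large $m$ and $n=2m$, a co-quadratic M-quasiconvex tensor can violate M-quasiconvexity by a factor $2^{m/2}$, while the factor never exceeds $4m^22^m$.

**Key words.** symmetric tensors, M-quasiconvexity, convex forms, multilinear relaxation

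**AMS subject classifications.** 15A69, 14P10, 90C26

## 1. Introduction.

By a theorem of Banach [2], a symmetric multilinear form on a Euclidean space has the same norm as the homogeneous polynomial that it defines. Chen, He, Li, and Zhang [3] studied when a similar equality holds over every constraint set. A nonnegative symmetric tensor $F$ of order $2m$ has this property exactly when

$$F(x_1,\dots,x_{2m})\le\max_i F(x_i,\dots,x_i)\qquad\forall\,x_1,\dots,x_{2m}\in\mathbb R^n,\tag{1.1}$$

and it is then called *M-quasiconvex*. It is *co-quadratic M-quasiconvex* if (1.1) holds whenever the arguments come in equal pairs, and *co-quadratic nonnegative* if $F\ge0$ at all such arguments. Denote the three cones by $\mathbb M^{n^{2m}}$, $\mathbb M_2^{n^{2m}}$, and $\mathbb S_{2+}^{n^{2m}}$, respectively. The main theorem of [3] is

$$\mathbb S_{2+}^{n^{2m}}\subseteq\mathbb M^{n^{2m}}\subseteq\mathbb M_2^{n^{2m}},\tag{1.2}$$

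with equality throughout for $m\le2$. The two outer cones are separated in [3] by a numerically certified binary sextic. The position of the middle cone was left open, and [3, Conjecture 5.4] asserts that both containments are proper for all $m\ge3$ and $n\ge2$.

We show that the conjecture is false, but has only finitely many exceptions. For an absolute constant $m_0$, which we do not compute, the results are as follows.

| | $\mathbb S_{2+}\subseteq\mathbb M$ | $\mathbb M\subseteq\mathbb M_2$ |
|---|---|---|
| $n\ge3,\ m\ge3$ | proper | proper |
| $n=2,\ m=3$ | proper | **equality** |
| $n=2,\ 4\le m<m_0$ | proper | not decided here |
| $n=2,\ m\ge m_0$ | proper | proper |

We also measure the second gap. When the dimension is unrestricted, the best constant with which (1.1) holds on $\mathbb M_2^{n^{2m}}$ grows exponentially in $m$.

The cones in (1.2) are blenders in the sense of Reznick [8]. We use his duality for such cones, together with the familiar device, also used in [8], of restricting a sum of nonnegative forms through its zeros. El Khadir [4] studied a special case of (1.1) for convex forms, namely two vectors repeated $m$ times each. He proved it for $m\le3$ and disproved it for even $m\ge4$. His sextic inequality, recently used by Mao and Wang [6], covers one case in our proof for binary sextics. Section 3 gives an analogue of the half-degree principle of Timofte [10] (see also Riener [9]), which applies directly only when the arguments lie on a common affine line. Our estimates in high order use Hurwitz's identity [5] and the entropy method for permanents of Radhakrishnan [7] and Anari and Rezaei [1].

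Section 2 contains notation and two lemmas. Section 3 gives an equivalent definition of M-quasiconvexity for binary tensors, and section 4 treats binary sextics. The proper containments are proved in section 5. Section 6 bounds the gap of the multilinear relaxation, and section 7 records what remains open.

## 2. Preparations.

Throughout, $d=2m\ge4$, and we omit the superscript $n^{2m}$ when it is clear. We identify $x\in\mathbb R^n$ with the linear form $\xi\mapsto x^{\mathrm T}\xi$. A symmetric tensor $F$ is then a linear functional on forms of degree $d$, through $F(x_1\cdots x_d)=F(x_1,\dots,x_d)$. Its polynomial is $f(x)=F(x^d)$, and other letters are paired in the same way. Thus $f$ is convex exactly when $F(x^{d-2}y^2)\ge0$ for all $x,y$.

Let $H$ be the tensor of $\|x\|^d$. For a standard Gaussian vector $\xi$ we have $H(p)=\mathsf E\,p(\xi)/(d-1)!!$, so $H$ is positive on every nonzero nonnegative form.

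### 2.1. Test forms.

A tuple $X=(x_1,\dots,x_d)$ is *paired* if it has the form $(y_1,y_1,\dots,y_m,y_m)$. For any tuple put

$$h_X=\frac1d\sum_{i=1}^d x_i^d-x_1\cdots x_d .$$

This form is nonnegative, and at each of its zeros the numbers $|x_i(\xi)|$ are all equal. Hence $h_X=0$ exactly when $x_i=\pm x_1$ for all $i$, with an even number of minus signs.

By [3, Lemmas 3.1 and 3.3], $F\in\mathbb M$ if and only if $F(h_X)\ge0$ for all $X$, and $F\in\mathbb M_2$ if and only if $F(h_X)\ge0$ for all paired $X$. Either condition implies $f\ge0$, as one sees by taking all but one pair to be zero. The first of these lemmas also gives

$$F(x_1\cdots x_d)\le\prod_i f(x_i)^{1/d}\qquad(F\in\mathbb M).\tag{2.1}$$

The *test forms* of $\mathbb M$ are the forms $h_X$ and $x^{d-2}y^2$. Those of $\mathbb M_2$ are defined likewise, with $X$ paired.

**Lemma 2.1.** *Let $\mathbb K$ be $\mathbb M$ or $\mathbb M_2$.*

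(a) *Every $F\in\mathbb K$ is nonnegative on the test forms of $\mathbb K$. In particular, $f$ is convex.*

(b) *$F\in\operatorname{int}\mathbb K$ if and only if $F$ is positive on all nonzero test forms of $\mathbb K$.*

(c) *If $F(p)\ge0$ for every $F\in\mathbb K$, then $p$ is a finite sum of test forms of $\mathbb K$.*

*Proof.* If $x_i=x+\varepsilon w_i$ with $\sum_iw_i=0$, then

$$h_X=m\varepsilon^2x^{d-2}\sum_iw_i^2+O(\varepsilon^3),\tag{2.2}$$

uniformly for bounded $x$ and $w_i$. Taking $(w_i)=(y,y,-y,-y,0,\dots,0)$ proves (a).

Let $Z$ be the closure of the set of forms $h_X/\|h_X\|$, where $h_X$ is a nonzero test form of $\mathbb K$. We claim that each element of $Z$ is a finite sum of test forms. Take a sequence of tuples defining it. After scaling and passing to a subsequence, the tuples converge to a nonzero tuple $X^*$. If $h_{X^*}\ne0$, the claim is clear.

Otherwise, change an even number of signs so that all entries of $X^*$ are equal. This preserves $h_X$ and pairing. Write each tuple of the sequence as $(x+\varepsilon w_i)$ with $\sum w_i=0$ and $\sum\|w_i\|^2=1$. Then $\varepsilon\to0$, and along a subsequence (2.2) shows that the limit is a positive multiple of a form $x^{d-2}\sum w_i^2$. This proves the claim.

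The set $Z$ is compact and $H>0$ on it, so the convex cone generated by $Z$ is closed. Its dual is $\mathbb K$, and (c) follows from the bipolar theorem. A tensor positive on the nonzero test forms is positive on $Z$, and so are all nearby tensors. Conversely, if $F\in\operatorname{int}\mathbb K$, then $F-\varepsilon H\in\mathbb K$ for some $\varepsilon>0$. This proves (b). ∎

### 2.2. A perturbation estimate.

For paired $X$ and a uniformly random permutation $\pi$ of $\{1,\dots,m\}$, Hurwitz's identity [5] reads

$$h_X=\frac12\sum_{\substack{k,l\ge0\\k+l\le m-2}}\mathsf E\Big[(y_{\pi_1}-y_{\pi_2})^2(y_{\pi_1}+y_{\pi_2})^2\,y_{\pi_1}^{2k}\,y_{\pi_2}^{2l}\prod_{i=3}^{m-k-l}y_{\pi_i}^2\Big].\tag{2.3}$$

Indeed, put $\Sigma_r=\mathsf E[y_{\pi_1}^{2r}y_{\pi_2}^2\cdots y_{\pi_{m-r+1}}^2]$. The terms with $k+l=r-1$ add up to $\Sigma_{r+1}-\Sigma_r$, and $h_X=\Sigma_m-\Sigma_1$. The total weight in (2.3) is at most $m^2/4$.

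**Lemma 2.2.** *Let $f_0=\sum_\nu Q_\nu^m$ for finitely many positive definite quadratic forms $Q_\nu$. Let $N$ be the norm $f_0^{1/d}$, and suppose that $Q_\nu\ge\kappa N^2$ for all $\nu$, where $\kappa>0$. Let $X$ be paired with $N(y_1)=\max_iN(y_i)=1$, and put $\delta=\max_i\min_\pm N(y_1\pm y_i)$.*

(a) *We have $F_0(h_X)\ge\kappa^2d^{-4}\delta^2$.*

(b) *Suppose that a symmetric tensor $G$ satisfies $|G(z_1^2\cdots z_m^2)|\le\kappa^2d^{-6}\prod_iN(z_i)^2$ whenever $z_3,\dots,z_m\in\{y_1,\dots,y_m\}$. Then $(F_0+G)(h_X)\ge0$.*

*Proof.* We first check that

$$(d-1)(d-3)H(a^2b^2y^{d-4})\ge\|a\|^2\|b\|^2\|y\|^{d-4}.\tag{2.4}$$

Let $\|y\|=1$, and write $a=\alpha y+a'$ and $b=\beta y+b'$ with $a',b'\perp y$. Put $\gamma=a'^{\mathrm T}b'$. By the Gaussian formula for $H$, the difference of the two sides is

$$(d^2-4d+2)\alpha^2\beta^2+(d-4)\big(\alpha^2\|b'\|^2+\beta^2\|a'\|^2\big)+4(d-3)\alpha\beta\gamma+2\gamma^2 .$$

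Since $\alpha^2\|b'\|^2+\beta^2\|a'\|^2\ge2|\alpha\beta\gamma|$, this is at least

$$2\big(|\gamma|-(m-1)|\alpha\beta|\big)^2+\tfrac12d(d-4)\alpha^2\beta^2\ge0.$$

Change signs so that $N(y_1-y_i)\le N(y_1+y_i)$ for all $i$, and choose $j$ with $N(y_1-y_j)=\delta$. We may assume $\delta>0$. The triangle inequality gives $N(y_1+y_j)\ge1$. The functional $F_0$ is nonnegative on every term of (2.3), and the term $(y_1-y_j)^2(y_1+y_j)^2y_1^{d-4}$ has weight at least $d^{-2}$. Applying (2.4) in the inner product of each $Q_\nu$ gives

$$F_0(h_X)\ge d^{-4}\kappa^2\delta^2\sum_\nu Q_\nu(y_1)^{m-2}\ge d^{-4}\kappa^2\delta^2,$$

because $\sum_\nu Q_\nu(y_1)^m=1$.

For (b), note that $N(y_i-y_k)\le2\delta$ and $N(y_i+y_k)\le2$. Hence (2.3) gives $|G(h_X)|\le\frac{m^2}{4}\cdot16\delta^2\kappa^2d^{-6}=\kappa^2d^{-4}\delta^2$. ∎

## 3. An equivalent definition for binary tensors.

In dimension two, only $m$ of the $2m$ arguments need to have different directions. Below, lines pass through the origin, and a binary form is *squarefree* if it has no repeated complex linear factor.

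**Lemma 3.1.** *Let $f$ be a squarefree binary form of degree $d$ whose Hessian is positive definite away from the origin. If $X$ maximizes $F(x_1\cdots x_d)$ subject to $f(x_i)\le1$ for all $i$, then its entries lie on at most $m$ lines.*

*Proof.* The partial derivatives of $f$ are coprime, and their ratio has finitely many critical values. We may therefore choose coordinates in which $\partial_1f$ is squarefree, $\partial_1f(0,1)\ne0$, and every $x_i$ is a multiple of some $(1,t_i)$. Put

$$P(t)=f(1,t),\qquad w=\frac{P'}{dP},\qquad B(t_1,\dots,t_d)=F\big((1,t_1),\dots,(1,t_d)\big).$$

The function $\Phi=\frac1d\sum_i\log P(t_i)-\log|B|$ has a minimum at the given point, so $\partial_iB/B=w(t_i)$ there. Since $B$ is symmetric and affine in each variable,

$$\partial_i^2B=0,\qquad\partial_iB-\partial_jB=(t_j-t_i)\,\partial_i\partial_jB.$$

It follows that $\partial_i\partial_j\Phi=K(t_i,t_j)$ whenever $i=j$ or $t_i\ne t_j$, where

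$$K(s,t)=\frac{w(s)-w(t)}{s-t}+w(s)w(t)$$

is extended continuously to $s=t$. Choose one index for each distinct value of $t_i$. The resulting matrix $(K(t_i,t_j))$ is a principal submatrix of the Hessian of $\Phi$, so it is positive semidefinite.

We now use Hermite's classical computation of the signature of a Bézoutian. Let $U=P'/d$ and $V=P-tP'/d=\partial_1f(1,t)/d$. Then

$$P(s)P(t)K(s,t)=\frac{U(s)V(t)-U(t)V(s)}{s-t}=\sum_{k,l=0}^{d-2}A_{kl}s^kt^l$$

for a real symmetric matrix $A$ of size $d-1$. The polynomial $V$ has $d-1$ simple roots $\tau_\nu$, and $U/V$ has a nonzero residue $r_\nu$ at each. By partial fractions, the last expression equals

$$-\sum_\nu r_\nu\,\frac{V(s)}{s-\tau_\nu}\,\frac{V(t)}{t-\tau_\nu}.$$

The polynomials $V(t)/(t-\tau_\nu)$ are linearly independent. Thus each conjugate pair of nonreal roots contributes one positive and one negative square to the quadratic form of $A$.

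The form $\partial_1f$ is nonzero at $(1,0)$, and $\partial_1f(s,1)$ is strictly increasing in $s$. Hence $V$ has only one real root, and $A$ has at least $m-1$ negative eigenvalues. A subspace on which $A$ is positive semidefinite therefore has dimension at most $m$. If there were $m+1\le d-1$ distinct values $t_i$, the vectors $(1,t_i,\dots,t_i^{d-2})$ would span such a subspace of dimension $m+1$. ∎

**Theorem 3.2.** *A binary symmetric tensor $F$ of order $2m\ge4$ is M-quasiconvex if and only if $F(h_X)\ge0$ for all tuples $X$ lying on at most $m$ lines.*

*Proof.* Only sufficiency needs proof. Taking $w_i=\pm y$ in (2.2) shows that $f$ is convex. Suppose $F\notin\mathbb M$. Adding a small generic element of $\operatorname{int}\mathbb M$ preserves both this and the hypothesis, so we may assume that Lemma 3.1 applies. The maximum in that lemma exceeds $1$, since $F\notin\mathbb M$. A maximizer then lies on at most $m$ lines and has $F(h_X)<0$, a contradiction. ∎

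## 4. The relationship for binary sextics.

We can now disprove the conjecture in its smallest case.

**Theorem 4.1.** *Every co-quadratic M-quasiconvex binary sextic is M-quasiconvex, i.e., $\mathbb M^{2^6}=\mathbb M_2^{2^6}$.*

*Proof.* Suppose not. Then $\operatorname{int}\mathbb M_2\setminus\mathbb M$ is a nonempty open subset of the seven-dimensional space of binary sextics.

*Step 1: a boundary tensor.* A positive definite sextic that is not squarefree has the form $q^2r$ with real quadratics $q,r$. Such products form a semialgebraic set of dimension at most five. The straight lines joining $H$ to the other points of this set cover a set of dimension at most six. Choose a point of $\operatorname{int}\mathbb M_2\setminus\mathbb M$ outside it. The segment from $H$ to this point contains a tensor

$$F\in\partial\mathbb M\cap\operatorname{int}\mathbb M_2$$

with $f$ squarefree.

By Lemma 2.1(b), the Hessian of $f$ is positive definite away from the origin, and $F(h_X)=0$ for some $h_X\ne0$. By (2.1) and the mean inequality, all $f(x_i)$ are equal, and we scale them to $1$. Put $\Pi=x_1\cdots x_6$, so that $F(\Pi)=1$. By (2.1), $X$ is a maximizer as in Lemma 3.1. It does not lie on one line, since that would force $h_X=0$. Hence it lies on two or three lines. For the rest of this proof, a unit vector is one with $f=1$.

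*Step 2: reduction to one pattern.* Suppose $\Pi=pq$, where $p$ and $q$ are each products of three unit vectors. We claim that

$$p-q\ \text{ is a product of three pairwise independent real linear forms.}\tag{4.1}$$

If $p=q$, the factors of $p$ are not all parallel, so $F(p^2)<1$ by Lemma 2.1(b), a contradiction. If (4.1) fails in any other way, then $p-q=\ell(a^2+b^2)$ for linear forms $\ell,a,b$ with $\ell,a\ne0$. Since

$$(a^2+b^2)^2=\tfrac23(a^4+b^4)+\tfrac16\big((a+b)^4+(a-b)^4\big),$$

positivity of the Hessian gives $F((p-q)^2)>0$. But $F((p-q)^2)=F(p^2)+F(q^2)-2\le0$. This proves (4.1).

Absorb signs into the vectors where possible. Then (4.1) excludes all of the following products, where the first row covers every case with a multiplicity of at least four.

| $\Pi$ | $p$ | $q$ | $p-q$ |
|---|---|---|---|
| $x^4yz$ | $x^2y$ | $x^2z$ | $x^2(y-z)$ |
| $x^3y^3$ | $x^3$ | $y^3$ | $x^3-y^3$ |
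| $x^2y^2z^2$ | $xyz$ | $xyz$ | $0$ |
| $-x^2y^2z^2$ | $xy^2$ | $-xz^2$ | $x(y^2+z^2)$ |

There remains $\Pi=x^2y^3z$ with pairwise independent unit vectors. Write $z=\alpha x+\beta y$. By (4.1), the cubic $x^2z-y^3$ has positive discriminant, that is, $4\beta^3>27\alpha^2$. So $\beta>0$, and the triangle inequality for the norm $f^{1/6}$ gives $|\alpha|\ge|1-\beta|$. As $4\beta^3-27(1-\beta)^2=(4\beta-3)(\beta-3)^2$, we obtain $\beta>3/4$.

*Step 3: we have $\beta<2$.* The nonnegative function $X\mapsto F(h_X)$ vanishes at our tuple, and so does its gradient. Thus, for every $w$,

$$F(x^5w)=F(xy^3zw),\qquad F(y^5w)=F(x^2y^2zw),\qquad F(z^5w)=F(x^2y^3w).\tag{4.2}$$

Put $a_j=1-F(y^{6-j}z^j)$. Then $a_0=0$, and all $a_j\ge0$ by (2.1). The strict Cauchy–Schwarz inequality for the Hessian at $y$ gives $(1-a_1)^2<1-a_2$. Hence

$$a_1>0,\qquad a_2\le2a_1-a_1^2.\tag{4.3}$$

By (4.2), the values $F(x^2y^{4-j}z^j)$ for $j=0,1,2$ are $1-a_5$, $1$, and $1-a_1$. Substitute $\alpha x=z-\beta y$ and put $\gamma=\alpha^2-(1-\beta)^2$. This yields

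$$\begin{aligned}\gamma&=\alpha^2a_5+2\beta a_1-a_2,\\ \gamma&=-\beta^2a_1+2\beta a_2-a_3,\\ \gamma&=\alpha^2a_1-\beta^2a_2+2\beta a_3-a_4.\end{aligned}$$

The second equation and (4.3) give $\gamma\le(4\beta-\beta^2)a_1\le4a_1$. The first two equations give

$$0\le a_3\le(1+2\beta)a_2-\beta(\beta+2)a_1.\tag{4.4}$$

Use the last two equations, then (4.4), and then (4.3) with $\gamma\le4a_1$:

$$\begin{aligned}0\le a_4&=(\alpha^2+\beta^2)a_1-\beta(\beta+2)a_2+(1+2\beta)a_3\\&\le\big(\alpha^2-2\beta(1+\beta)^2\big)a_1+(1+2\beta+3\beta^2)a_2\\&\le(3+3\beta^2-2\beta^3)a_1+(3-2\beta-3\beta^2)a_1^2.\end{aligned}$$

Both coefficients in the last line are negative for $\beta\ge2$. Therefore $\beta<2$.

*Step 4: convexity at $x$.* Put $E=\beta a_1-a_2$. From (4.2),

$$\begin{aligned}\alpha F(x^5y)&=F\big((z-\beta y)y^4z\big)=1-\beta+E,\\ \alpha^2F(x^4y^2)&=F\big((z-\beta y)^2x^2y^2\big)=(1-\beta)^2-a_1-\beta^2a_5.\end{aligned}$$

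Convexity gives $F(x^5y)^2\le F(x^4y^2)$, and so $a_1\le2(\beta-1)E$. On the other hand, (4.3) and (4.4) give

$$(\beta-2)a_1\le E\le\frac{\beta(\beta-1)}{1+2\beta}\,a_1.$$

If $3/4<\beta\le1$, it follows that $1\le2(1-\beta)(2-\beta)<5/8$. If $1<\beta<2$, it follows that $1\le2\beta(\beta-1)^2/(1+2\beta)<1$. Both are impossible. ∎

In particular, the M-quasiconvexity of the tensor in [3, Example 5.2], left undecided there, follows from its co-quadratic M-quasiconvexity.

## 5. Proper containments.

Composing a tensor with a coordinate projection preserves both membership and nonmembership in each of the three cones. A containment that is proper in one dimension is therefore proper in all larger dimensions.

### 5.1. The first containment.

**Theorem 5.1.** *For $m\ge3$ and $n\ge2$, we have $\mathbb S_{2+}^{n^{2m}}\subsetneq\mathbb M^{n^{2m}}$.*

*Proof.* Let $n=2$ and $F_0(p)=p(1,0)+p(0,1)+p(1,1)$. A binary quadratic is determined by its values at these three points. So $F_0(x^{d-2}y^2)=0$ forces $xy=0$. Likewise $F_0(h_X)=0$ forces $x_i^2=x_1^2$ for all $i$. Then $h_X$ is $0$ or $2x_1^d$, and it must be zero. Thus $F_0\in\operatorname{int}\mathbb M$ by Lemma 2.1(b).

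However, $F_0$ vanishes on the paired product $\xi_1^{d-4}\xi_2^2(\xi_1-\xi_2)^2$. Hence $F_0-\varepsilon H\in\mathbb M\setminus\mathbb S_{2+}$ for small $\varepsilon>0$. ∎

### 5.2. The second containment in dimension at least three.

We find a test form of $\mathbb M$ that is not a sum of test forms of $\mathbb M_2$. Write $\xi=(u,v,w)$. For even $k$ with $2\le k\le d-2$, let

$$p_k(u,v)=\frac{d-k}d(u+v)^d+\frac kd(u-v)^d-(u+v)^{d-k}(u-v)^k.$$

This form is symmetric in $u$ and $v$. For a binary form $p$, let $D_j(p)$ be the coefficient of $u^{d-j}v^j$ divided by $\binom dj$.

**Lemma 5.2.** *Let $m\ge3$. Suppose that $p_2(u,v)$ is a finite sum of forms $p_k(au,bv)$, $cu^{d-2}v^2$, and $cu^2v^{d-2}$, with $a,b,c>0$. Then every summand is of the first kind, with $k=2$ and $a=b$.*

*Proof.* The numbers $K_j=D_j\big((u+v)^{d-k}(u-v)^k\big)$ satisfy the Krawtchouk recurrence

$$(d-j)K_{j+1}=(d-2k)K_j-jK_{j-1},\qquad K_0=1,\quad K_1=1-2k/d.$$

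Moreover, $D_j(p_k)$ is $1-K_j$ for even $j$ and $K_1-K_j$ for odd $j$. Put $\sigma_k=(d-2k)/(d-2)$ and $\lambda_k=d-4+(d-2)\sigma_k^2$. The recurrence gives

$$D_2(p_k)=\frac{4k(d-k)}{d(d-1)},\qquad D_3(p_k)=\sigma_kD_2(p_k),\qquad D_4(p_k)=\frac{\lambda_k}{d-3}D_2(p_k).$$

For the functional $L=D_2-\frac2{\sigma_2}D_3+\frac{d-3}{\lambda_2}D_4$, we obtain

$$L\big(p_k(u,bv)\big)=b^2D_2(p_k)\left[\Big(1-\frac{b\sigma_k}{\sigma_2}\Big)^2+\frac{b^2(d-4)}{\lambda_2}\Big(1-\frac{\sigma_k^2}{\sigma_2^2}\Big)\right].$$

Since $|\sigma_k|\le\sigma_2$, this is nonnegative, and it vanishes exactly when $k=2$ and $b=1$. Also $L(u^{d-2}v^2)>0$ and $L(u^2v^{d-2})\ge0$. As $L(p_2)=0$, only summands $p_2(au,av)$ and $cu^2v^{d-2}$ can occur. The symmetry of $p_2$ excludes the latter. ∎

**Theorem 5.3.** *For $m\ge3$ and $n\ge3$, we have $\mathbb M^{n^{2m}}\subsetneq\mathbb M_2^{n^{2m}}$.*

*Proof.* Let $n=3$ and $\ell=u+v+w$. Let $h=h_X$, where $X$ consists of $d-3$ copies of $\ell$ together with $2u-\ell$, $2v-\ell$, and $2w-\ell$. The form $h$ is symmetric in $u,v,w$. It vanishes at the three coordinate vectors, and its restriction to each coordinate plane is $p_2$.

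Suppose $\mathbb M=\mathbb M_2$. By Lemma 2.1(c), $h$ is a finite sum of nonzero test forms of $\mathbb M_2$. These are nonnegative, so each vanishes at the coordinate vectors. There are two kinds of summands.

In a summand $x^{d-2}y^2$, the vectors $x$ and $y$ have disjoint supports. Its restriction to a coordinate plane is zero or one of the monomials in Lemma 5.2, and at least one restriction is nonzero.

In a paired summand, the equality case of the mean inequality gives

$$y_i=a\epsilon_iu+b\epsilon_i'v+c\epsilon_i''w,\qquad a,b,c\ge0,\quad\epsilon,\epsilon',\epsilon''\in\{\pm1\}^m.$$

Its restriction to $w=0$ is zero if $ab=0$ or $\epsilon=\pm\epsilon'$. Otherwise it is $p_k(au,bv)$, where $k$ is twice the Hamming distance between $\epsilon$ and $\epsilon'$.

Apply Lemma 5.2 on all three planes. The first kind of summand cannot occur. In the second kind, for any two coordinates with nonzero weights, either the sign vectors agree up to sign, or they are at distance one and the weights are equal.

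A nonzero paired summand has at least two nonzero weights. If it has exactly two, it is a multiple of $p_2(u,v)$, up to a permutation of the variables. Suppose it has three. The three Hamming distances have an even sum, so they cannot all be one, and we may assume $\epsilon''=\pm\epsilon'$. The summand is nonzero, so $\epsilon\ne\pm\epsilon'$. Thus $a=b=c$, and $\epsilon$ is at distance one from both $\epsilon'$ and $\epsilon''$. Since $m\ge3$, this forces $\epsilon''=\epsilon'$. The summand is then a multiple of $p_2(u,v+w)$.

Averaging over permutations of the variables, we conclude that

$$h=\alpha\sum_{\rm cyc}p_2(u,v)+\beta\sum_{\rm cyc}p_2(u,v+w)\tag{5.1}$$

for some $\alpha,\beta$.

Let $[p]_{ijk}$ be $d(d-1)$ times the coefficient of $u^iv^jw^k$ in $p$, divided by $d!/(i!\,j!\,k!)$. The product of the entries of $X$ is $\ell^d-4\ell^{d-2}(uv+vw+uw)+8\ell^{d-3}uvw$. Hence

$$[h]_{ijk}=(d-1)\big((-1)^i+(-1)^j+(-1)^k-3\big)+4(ij+jk+ik)-\frac{8ijk}{d-2}.$$

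Also, $[p_2(u,v+w)]_{ijk}$ is $0$ for $i=1$ and $4i(d-i)$ for even $i$. Comparing the two sides of (5.1) at the exponents $(d-2,1,1)$ and $(d-4,2,2)$ gives

$$4(d-4)=8(d-2)\beta,\qquad16(d-3)-\frac{32(d-4)}{d-2}=32(d-3)\beta.$$

Eliminating $\beta$ yields $(d-3)(d-2)-2(d-4)=(d-3)(d-4)$. The two sides differ by $2$, a contradiction. ∎

### 5.3. The second containment for binary tensors of high order.

We perturb an M-quasiconvex form by an oscillating term that is visible mainly when the multiplicities are odd.

**Theorem 5.4.** *There is an $m_0$ such that $\mathbb M^{2^{2m}}\subsetneq\mathbb M_2^{2^{2m}}$ for all $m\ge m_0$.*

*Proof.* All constants below are absolute, and $d$ is large. For $x=(s,t)$, let

$$f_0=\tfrac12(s^2+st+t^2)^m+\tfrac12(s^2-st+t^2)^m,\qquad g=(4st)^{10}\operatorname{Im}(s+\mathrm it)^{d-20}.$$

The norm $N=f_0^{1/d}$ satisfies $\|x\|^2\le N(x)^2\le\frac32\|x\|^2$. So Lemma 2.2 applies with $Q_\pm=2^{-1/m}(s^2\pm st+t^2)$ and $\kappa=1/6$.

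*Step 1: a lower bound for $N$.* Let $x$ be a Euclidean unit vector at angle $\omega\in[0,\pi/4]$ from the nearest coordinate axis. Then $r=|st|\ge\omega/2$, and

$$f_0(x)\ge1+\binom m2r^2\ge1+\frac{(d\omega)^2}{64},\qquad f_0(x)\ge\tfrac12(1+r)^m\ge\tfrac12e^{d\omega/8}.$$

Using the first bound for $d\omega\le12$ and the second otherwise, we get $f_0(x)\ge\cosh(d\omega/16)$.

Now let $x_i=(s_i,t_i)=(\cos\theta_i,\sin\theta_i)$ for $i=1,\dots,d$, with corresponding angles $\omega_i$, and put $T=\sum_i\omega_i$. Convexity of $\log\cosh$ gives

$$\prod_iN(x_i)\ge\cosh(T/16).\tag{5.2}$$

*Step 2: three properties of $G$.* With $\pi$ a uniformly random permutation of $\{1,\dots,d\}$,

$$G(x_1\cdots x_d)=4^{10}\,\mathsf E\big[s_{\pi_1}\cdots s_{\pi_{10}}\,t_{\pi_{11}}\cdots t_{\pi_{20}}\sin(\theta_{\pi_{21}}+\dots+\theta_{\pi_d})\big].\tag{5.3}$$

Let $\bar s$ and $\bar t$ be the means of the $|s_i|$ and the $|t_i|$, and let $(d)_k$ denote the falling factorial. Then

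$$|G(x_1\cdots x_d)|\le c_d(4\bar s\bar t)^{10},\qquad c_d=d^{20}/(d)_{20}\to1.\tag{5.4}$$

For each coordinate axis, count the entries of $X$ at angle less than $\pi/8$ from it. Let $J(X)$ be the smaller of the two counts. We have $|s_i|\le3\omega_i$ unless $x_i$ is counted for the horizontal axis, and $|t_i|\le3\omega_i$ unless it is counted for the vertical axis. Hence $\bar s\bar t\le(J(X)+3T)/d$. By (5.2), (5.4), and homogeneity, every tuple of nonzero vectors satisfies

$$|G(x_1\cdots x_d)|\le C\Big(\frac{J(X)+1}d\Big)^{10}\prod_iN(x_i).\tag{5.5}$$

In particular, $|g|\le Cd^{-10}f_0$.

Next, there is a constant $\rho<1$ such that

$$|G(x_1\cdots x_d)|\le\rho\prod_iN(x_i)\qquad\text{for all paired }X.\tag{5.6}$$

To see this, take unit vectors and put $\tau=2^{-21}$. Rotating each $x_i$ onto its nearest axis produces a paired tuple on which $G$ vanishes, since $g$ is odd in $t$. The expression (5.3) is $4^{10}$-Lipschitz in each $\theta_i$, so $|G(x_1\cdots x_d)|\le1/2$ if $T\le\tau$.

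For $T\ge\tau$, use $|s_i|+|t_i|\le1+\omega_i$, which gives $4\bar s\bar t\le(1+T/d)^2$. The ratio to be bounded in (5.6) is then at most $c_d(1+T/d)^{20}/\cosh(T/16)$. For large $d$ this decreases on $[\tau,\infty)$, and its value at $\tau$ tends to $1/\cosh(\tau/16)<1$. This proves (5.6).

Finally, let $l$ be the odd member of $\{m-1,m\}$, and let $e_1,e_2$ be the coordinate vectors. By (5.3),

$$|G(e_1^{d-l}e_2^l)|=4^{10}\frac{(d-l)_{10}\,(l)_{10}}{(d)_{20}}\longrightarrow1.\tag{5.7}$$

*Step 3: the example.* Fix $b$ with $1<b<1/\rho$, and put $F=F_0+bG$. We have $f(e_1)=f(e_2)=1$. Also $F_0(e_1^{d-l}e_2^l)=0$, because $f_0$ is even in $t$. By (5.7), after changing the sign of one argument if necessary, $F$ violates (1.1). Thus $F\notin\mathbb M$.

It remains to show that $F(h_X)\ge0$ for paired $X$. By continuity and scaling, assume that the entries are nonzero and normalized as in Lemma 2.2.

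If $J(X)=0$, the tuples in Lemma 2.2(b) have $J\le4$. Its hypothesis then follows from (5.5).

If $1\le J(X)\le\sqrt d$, some entry makes an angle of at least $\pi/8$ with the line of $y_1$. So $\delta$ is bounded below by a positive constant, and Lemma 2.2(a) gives $F_0(h_X)\ge cd^{-4}$ with $c>0$. By (5.5), $|G(h_X)|=O(d^{-5})$, which suffices.

If $J(X)>\sqrt d$, there are $J(X)$ disjoint pairs of entries whose lines meet at angle at least $\pi/4$. In the inner products of $Q_\pm$, these angles are still bounded below by a positive constant. For unit vectors $x,y$, we have $|x(\xi)y(\xi)|\le(1+|x^{\mathrm T}y|)/2$ on the unit circle. Moreover, $H(p)$ is the mean of $p$ on that circle divided by $2^{-d}\binom dm\ge1/(d+1)$. Applying these facts in both inner products gives, for a constant $\rho_1<1$,

$$|F_0(x_1\cdots x_d)|\le2(d+1)\rho_1^{\sqrt d}\prod_iN(x_i).$$

Let $A=\frac1d\sum_if_0(x_i)$, so that $A\ge\prod_iN(x_i)$. Together with (5.6) and $|g|\le Cd^{-10}f_0$, the last bound yields $F(h_X)\ge(1-b\rho-o(1))A>0$. Hence $F\in\mathbb M_2$. ∎

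## 6. Application to the multilinear relaxation.

For a nonempty compact set $S\subseteq\mathbb R^n$, consider the values

$$v_L=\max_{x\in S}f(x),\qquad v_M=\max_{y_i\in S}F(y_1^2\cdots y_m^2),\qquad v_R=\max_{x_i\in S}F(x_1\cdots x_d)$$

of the three models in [3, section 6]. For nonnegative $F$, the equality $v_M=v_L$ holds for every $S$ exactly when $F\in\mathbb M_2$. We ask how large $v_R$ can then be. Let $\Gamma_m$ be the least constant such that $v_R\le\Gamma_mv_L$ for all $n$, all $F\in\mathbb M_2^{n^{2m}}$, and all $S$.

The lower bound for $\Gamma_m$ rests on an estimate for permanents with repeated rows. For $x\in\mathbb R^d$, put $R(x)=(\mathsf E(\epsilon^{\mathrm T}x)^d)^{1/d}$, where $\epsilon$ is uniform on $\{\pm1\}^d$.

**Lemma 6.1.** *For large even $d$, every real $d\times d$ matrix $X$ whose rows $x_1,\dots,x_d$ form a paired tuple satisfies $|\operatorname{per}X|\le0.84^d\prod_iR(x_i)$.*

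*Proof.* Taking absolute values does not change $R(x_i)$, so by continuity we may assume that all entries are positive. We begin with the comparison of distributions in [1, section 4].

Choose a permutation $\sigma$ with probability $\prod_ix_{i\sigma(i)}/\operatorname{per}X$, and let $p_{ij}$ be the probability that $\sigma(i)=j$. The matrix $(p_{ij})$ is doubly stochastic. Its rows are also paired, so $p_{ij}\le1/2$.

Independently of $\sigma$, give the rows independent uniform labels $\lambda_i\in[0,1]$, and put $S_i=\sum_{k:\lambda_k\le\lambda_i}p_{i\sigma(k)}$. For fixed labels, $\prod_ip_{i\sigma(i)}/S_i$ is a probability distribution on permutations. It arises when the rows, in decreasing order of label, choose unused columns with probabilities proportional to $p_{ij}$. Nonnegativity of relative entropy gives

$$\log\operatorname{per}X\le\sum_{i,j}p_{ij}\log\frac{x_{ij}}{p_{ij}}+\sum_i\mathsf E\log S_i.$$

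Given $\lambda_i$ and $\sigma(i)=j$, the mean of $S_i$ is $p_{ij}+\lambda_i(1-p_{ij})$. Furthermore,

$$\int_0^1\log\big(p+\lambda(1-p)\big)\,d\lambda=\log\frac{2\mu(p)}e,\qquad\mu(p)=\tfrac12\,p^{-p/(1-p)}.$$

The function $\mu$ increases from $1/2$ to $1$ on $(0,1/2]$. With $\mu_{ij}=\mu(p_{ij})$, two applications of Jensen's inequality give

$$\operatorname{per}X\le(2/e)^d\prod_i\sum_j\mu_{ij}x_{ij}.\tag{6.1}$$

Let $I(\mu)=\mathsf E[(1+\mu\epsilon_1)\log(1+\mu\epsilon_1)]$, a continuous function on $[0,1]$. Taylor expansion in the exponent shows that, uniformly in $\mu\in[0,1]$,

$$\mathsf E(1+\mu\epsilon_1)^{d/(d-1)}=1+\frac{I(\mu)}{d-1}+O(d^{-2}).$$

Hence Hölder's inequality gives

$$\sum_j\mu_{ij}x_{ij}=\mathsf E\Big[(\epsilon^{\mathrm T}x_i)\prod_j(1+\mu_{ij}\epsilon_j)\Big]\le R(x_i)\exp\Big(\frac1d\sum_jI(\mu_{ij})+O(d^{-1})\Big).$$

In each row, at most $\sqrt d$ of the $p_{ij}$ exceed $d^{-1/2}$. So the exponential tends uniformly to $e^{I(1/2)}=3^{3/4}/2$. The lemma follows from (6.1), since $3^{3/4}/e<0.839$. ∎

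**Theorem 6.2.** *We have $\Gamma_m\le4m^22^m$ for all $m\ge2$, and $\Gamma_m\ge2^{m/2}$ for all sufficiently large $m$. The lower bound already holds for $n=2m$, with $S$ the set of coordinate vectors.*

*Proof.* Let $F\in\mathbb M_2$. The set $B=\{f\le1\}$ is convex and symmetric. If $y_1,\dots,y_m\in B$, each product in (2.3) is $16$ times a paired product of vectors in $B$. Thus $F(h_X)\le4m^2$, and so $-4m^2\le F(y_1^2\cdots y_m^2)\le1$. For $x_1,\dots,x_d\in B$, substitute

$$x_{2i-1}x_{2i}=\Big(\frac{x_{2i-1}+x_{2i}}2\Big)^2-\Big(\frac{x_{2i-1}-x_{2i}}2\Big)^2$$

and expand. This gives $F(x_1\cdots x_d)\le4m^22^m$, and the upper bound follows by scaling.

For the lower bound, let $n=d$ and

$$f_0=\sum_{\epsilon\in\{\pm1\}^d}Q_\epsilon^m,\qquad Q_\epsilon(x)=\frac14\Big((\epsilon^{\mathrm T}x)^2+\frac{\|x\|^2}m\Big).$$

Then $R(x)^2\le N(x)^2\le2d\|x\|^2$, so Lemma 2.2 applies with $\kappa=1/(4d^2)$. The permanent is a symmetric multilinear form in the rows. By Lemmas 6.1 and 2.2(b), for large $d$,

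$$F=F_0+K\operatorname{per}\in\mathbb M_2,\qquad\text{where } K=\frac{0.84^{-d}}{16d^{10}}.$$

At the coordinate vectors, $f(e_j)=(1+1/m)^m<3$. Since $f_0$ is even in each variable, $F(e_1\cdots e_d)=K$. Finally, $0.84^{-2}>\sqrt2$, so $K/3\ge2^{m/2}$ for large $m$. ∎

## 7. Concluding remarks.

Theorems 5.1, 5.3, and 5.4 establish [3, Conjecture 5.4] for all but finitely many pairs $(n,m)$, and Theorem 4.1 shows that $(2,3)$ is an exception. Any further exception has $n=2$ and $4\le m<m_0$, and concerns only the second containment. We have not decided these cases, and the threshold implicit in our proof is very large. Theorem 3.2 reduces the first of them, binary octics, to tuples on at most four lines. The exact exponential growth rate of $\Gamma_m$, which Theorem 6.2 places between $\sqrt2$ and $2$, also remains open.
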